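# A Short Proof of the $O(V^{5/3}E^{2/3})$ Bound for the Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** Galil proved that a maximal flow in a network with $V$ vertices, $E$ edges and real capacities can be found in time $O(V^{5/3}E^{2/3})$ and space $O(E)$. (Operations have unit cost, and there are no parallel edges or isolated vertices.) We give a short proof of this theorem, and of his bound $O((VE)^{2/3})$ for one phase of Dinic's algorithm. Only arrays and linked lists are used.

## 1. Introduction

We consider networks with positive real capacities and without parallel edges or isolated vertices, so that $V/2\le E\le V^2$. Time and space are measured on a unit-cost random access machine. Capacities and flows are only added, subtracted and compared. Our purpose is to give a simple proof of the following result.

**Theorem** (Galil [5]). *A maximal flow can be found deterministically in time $O(V^{5/3}E^{2/3})$ and space $O(E)$. In a layered network, a blocking flow can be found in time $O((VE)^{2/3})$ and space $O(E)$.*

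Table 1 lists the relevant bounds that hold for real capacities, with the tools they need.

**Table 1.** Bounds and their tools

| Solution | Time | Main tools |
|---|---|---|
| Dinic [3] | $V^2E$ | layered networks |
| Karzanov [10], Tarjan [15] | $V^3$ | preflows |
| Cherkasky [2] | $V^2E^{1/2}$ | special layers |
| Cheriyan and Maheshwari [1] | $V^2E^{1/2}$ | highest-label push-relabel |
| Galil [5] | $V^{5/3}E^{2/3}$ | special layers, preflows on forests of paths |
| Galil and Naamad [6] | $VE\log^2V$ | path fragments in balanced trees |
| Sleator and Tarjan [14] | $VE\log V$ | dynamic trees |
| Goldberg and Tarjan [8, 9] | $VE\log(2V^2/E)$ | preflows, dynamic trees of bounded size |
| This paper | $V^{5/3}E^{2/3}$ | special layers, a cache of paths |

The bounds $O(V^3)$ and $O(V^2E^{1/2})$ have short proofs. They do not give the theorem, even when combined with [6] and [14], as the case $E\approx V^2/\log V$ shows. The simplest earlier route to the theorem that we know is that of Goldberg and Tarjan [8]. It yields a better bound, but it needs the push-relabel method, the construction and amortized analysis of dynamic trees, and a further argument about trees of bounded size. The still faster algorithms of [11, 12, 13] are more involved. That of Orlin and Gong [13] avoids dynamic trees, at the price of scaling, contraction and a special forest for returning flow.

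The length of Galil's own proof has two sources. The first is that excess which cannot advance is withdrawn by a separate balancing routine. This requires records of recent flow and a delicate count of flow reductions. The second is that flow is pushed through a whole forest of compressed paths at once. Excess can then be stranded inside the forest, and its removal requires three kinds of flow on each compressed path and an ordered stack of pending deletions.

We remove both difficulties. Our algorithm has a single kind of push, which follows a short path from one special vertex to another, backward or forward as needed. It keeps no history of the flow. The main observation (Lemmas 3.2 and 3.3) is that, with $O(E)$ exceptions in all, *the pushes of one round follow disjoint paths*. Hence there is no need to push through a forest all at once. The compressed paths become a mere cache, which does not affect the sequence of pushes. We fill it on demand and discard it periodically.

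Several ingredients are borrowed. Special layers are due to Cherkasky [2]. Compressed paths, with their junctions and deferred flow, are due to Galil [5], as is the final balance of parameters. Returning excess along arbitrary entering edges, and counting sweeps by the vertices that become blocked, come from Tarjan's wave method [15]. Pushes along short paths also occur in Goldberg's partial augment-relabel method [7]. Related disjointness arguments occur in the analysis of the highest-label rule [1, 16]. Periodic rebuilding is a standard device. Our contribution is a way of combining them that needs no balancing routine and no maintenance of a forest.

Section 2 recalls Dinic's reduction, which is also the starting point of [5] and is the only earlier result we use. Section 3 describes the algorithm and counts its pushes. Section 4 adds the cache and completes the proof. A glossary is given in the appendix.

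## 2. Preliminaries

A *network* is a directed graph with a source $s$, a sink $t\ne s$, and a capacity $c(e)>0$ on each edge. Let $f$ satisfy $0\le f(e)\le c(e)$ on every edge, and let $excess(v)$ be the flow entering $v$ minus the flow leaving it. We call $f$ a *preflow* if $excess(v)\ge0$ for all $v\ne s,t$, and a *flow* if all these excesses are zero. A vertex $v\neq s,t$ with $excess(v)>0$ is *positive*. A flow is *maximal* if $excess(t)$ is as large as possible. An edge with $f(e)=c(e)$ is *saturated*.

A network is *layered* if its vertices are divided into layers $L_0=\{s\},L_1,\dots,L_k=\{t\}$ and every edge leads from some $L_i$ to $L_{i+1}$. A flow in it is *blocking* if every path from $s$ to $t$ has a saturated edge.

**Lemma 2.1** (Dinic [3]). *A maximal flow can be computed in fewer than $V$ phases. Each phase finds one blocking flow in a layered network with at most $V$ vertices and $E$ edges, and otherwise takes $O(E)$ time and space.*

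We recall the reason. Let $d(v)$ be the distance from $s$ to $v$ in the residual network. A phase adds a blocking flow of the layered network formed by the shortest residual paths from $s$ to $t$. Each residual edge created in this way decreases $d$. So a new residual path from $s$ to $t$ with at most $d(t)$ edges would be a path of the layered network with no saturated edge. Thus the distance to $t$ grows in each phase. When $t$ is unreachable, the flow is maximal [4].

From now on we work in one layered network with at most $V$ vertices and $E$ edges. It may have parallel edges.

## 3. A Simple Algorithm with Cherkasky's Bound

Let $x\ge1$ be an integer, to be chosen later. Group the layers by their numbers modulo $x$, and take a group with the fewest vertices. These vertices, together with $s$ and $t$, are *special*. Their number $N$ satisfies
$$N\le V/x+2,$$
and among any $x$ consecutive layers there is one whose vertices are all special.

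The algorithm keeps a preflow $f$ and marks each vertex as *open* or *closed*. At first $f=0$ and all vertices are open. A closed vertex never reopens. At any moment an edge $e=(u,v)$ gives rise to at most one *arc*:

- if $v$ is open and $f(e)<c(e)$, the *forward arc* $u\to v$, with *residual* $c(e)-f(e)$;
- if $v$ is closed and $f(e)>0$, the *backward arc* $v\to u$, with *residual* $f(e)$.

We change $f$ only by *sending* flow along arcs. This raises $f(e)$ for a forward arc and lowers it for a backward arc, so in both cases the residual decreases. If the residual reaches zero, the arc is *exhausted* and disappears. Vertices are closed only by the following routine.

**CLOSE:** While some open vertex other than $t$ has no arc leaving it, close that vertex.

Each vertex keeps the arcs leaving it in a doubly linked list. The first of them is its *current arc*. To close $v$ we scan the edges entering $v$, delete their forward arcs and create their backward arcs. We keep the open vertices whose lists have become empty in a queue, so all this work takes $O(E)$ time in total.

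**Fact 1.** At most $2E$ arcs are ever created. A current arc remains current until it disappears. Both ends of a forward arc are open.

*Proof.* Residuals never grow, so forward arcs are created only at the start. The backward arcs leaving $v$ are created only when $v$ closes, and the list of $v$ is then empty. This gives the first two claims. The head of a forward arc is open by definition, and its tail cannot be closed while the arc exists. □

The *sweep order* lists first the closed vertices by decreasing layer, and then the open vertices by increasing layer. Ties are broken by a fixed numbering. By Fact 1 and the definition of backward arcs, *every arc leads to a later vertex in this order*.

A vertex is *active* if it is positive, or if it is $s$ and is open. The *route* of an active vertex $v$ starts at $v$ and follows current arcs up to the first special vertex after $v$.

**Fact 2.** After a call to CLOSE, every active vertex $v$ has a route. The route is a simple path of at most $2x$ arcs, and it ends later than $v$ in the sweep order.

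*Proof.* Let $w$ be either $v$ or a nonspecial vertex reached from $v$. We check that some arc leaves $w$. If $w$ is open, CLOSE guarantees this, since $w\ne t$. If $w$ is closed, then $w\ne s$. Either $w=v$ and $w$ is positive, or $w$ was reached by a backward arc and so has positive outflow. Since $f$ is a preflow, in both cases some edge entering $w$ carries flow. This edge gives a backward arc leaving $w$.

Every arc leads to a later vertex, so the walk is simple and must end. A forward arc leads to an open vertex, and only forward arcs leave an open vertex. The route therefore consists of a backward part followed by a forward part, either of which may be empty. Each part has at most $x$ arcs, since otherwise its inner vertices would meet $x$ consecutive layers. □

**PUSH($v$):** Let $\delta$ be the minimum of $excess(v)$ and the residuals on the route of $v$, where $excess(s)$ counts as $\infty$. Send $\delta$ along every arc of the route.

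A push moves $\delta>0$ units of excess from the start of the route to its end, and changes no other excess. Hence $f$ remains a preflow, and only special vertices ever become positive. A push that exhausts no arc starts at a positive vertex and leaves it with zero excess. The whole algorithm is shown in Fig. 1.

```
        f ← 0; mark all vertices open; CLOSE
ROUND:  for each special vertex v, in the present sweep order, do
            while v is active do
                PUSH(v); CLOSE
                if this CLOSE closed a special vertex then go to ROUND
        STOP
```
**Fig. 1.** The blocking flow algorithm

A new *round* begins each time the label ROUND is reached. We keep the special vertices in an array sorted by layer. A backward scan for the closed ones and a forward scan for the open ones then give their order in $O(N)$ time per round.

**Fact 3.** Every push ends at a vertex that the **for** loop of the present round has not yet reached. Consequently, if two pushes of one round end at $w\ne s,t$, then $w$ is positive just before the second one.

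*Proof.* The relative order of the special vertices changes only when one of them closes, and this ends the round. So the first claim follows from Fact 2. The second holds because only a push from $w$ can lower $excess(w)$. □

We first prove correctness and then count the pushes.

**Lemma 3.1.** *The algorithm stops after at most $N$ rounds, and $f$ is then a blocking flow.*

*Proof.* Each push exhausts an arc or ends its **while** loop, so each round is finite. Every round that does not reach STOP closes a special vertex other than $t$. Hence there are at most $N$ rounds.

In the last round, each special vertex is inactive when the **for** loop leaves it, and it stays inactive by Fact 3. At the end, therefore, $f$ is a flow and $s$ is closed. Since $t$ is open, each path from $s$ to $t$ has an edge from a closed vertex to an open one. By Fact 1 this edge has no forward arc, so it is saturated. □

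Call a push *ordinary* if

1. it exhausts no arc,
2. every arc of its route has been used by some earlier push, and
3. it ends at a vertex, other than $s$ and $t$, that was not positive just before the push.

All other pushes are *exceptional*.

**Lemma 3.2.** *There are at most $6E$ exceptional pushes.*

*Proof.* By Fact 1, at most $2E$ pushes violate (1) and at most $2E$ violate (2). Now consider the number of positive vertices, which is initially zero. A push violating (1) raises it by at most one. A push satisfying (1) does not raise it, and lowers it if the push violates (3). So at most $2E$ pushes satisfy (1) and violate (3). □

**Lemma 3.3.** *An ordinary push uses no arc that was used earlier in the same round.*

*Proof.* Suppose otherwise. Let $a$ be the last arc on its route that was used earlier in the round, say by the push $\pi$. Let $w$ be the head of $a$.

If $w$ is special, then both pushes end at $w$. By Fact 3 this contradicts (3).

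If $w$ is not special, the route continues with the current arc $b$ of $w$. By (2), $b$ has been used before, and by the choice of $a$ this was in an earlier round. By Fact 1, $b$ has been the current arc of $w$ ever since. But $\pi$ could not end at $w$, so $\pi$ also used $b$. This contradicts the choice of $a$. □

A round has at most $N$ ordinary pushes, since each of them ends a **while** loop. If we simply walk along every route, the total time is therefore $O((E+N^2)x)$. For $x=\lceil V/\sqrt E\rceil$ this is Cherkasky's bound of $O(V\sqrt E)$ per phase. It remains to remove the factor $x$ from the term $N^2x$.

## 4. The Fast Algorithm

We perform exactly the same pushes, but remember pieces of the routes. A *shortcut* is a stored path of between $1$ and $2x$ current arcs. Certain vertices, including all special ones, are marked as *junctions*. We maintain the following condition.

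> (∗) The two ends of a shortcut are junctions, its inner vertices are not, and no two shortcuts share an arc.

Each arc points to the shortcut that contains it, if there is one. By (∗), at most one shortcut starts at a given junction, and at most one passes through a given nonjunction. In both cases we find it in constant time from the current arc of the vertex. A junction at which no shortcut starts is *loose*.

A shortcut $P$ stores its list of arcs, its last vertex and two numbers. The number $r(P)$ is the least residual of its arcs. The number $g(P)$ is the flow that has been sent along $P$ but not yet recorded on its edges. To *build* $P$ from arcs that lie in no shortcut, we set the pointers, compute $r(P)$ and put $g(P)=0$. To *dissolve* $P$, we record $g(P)$ on its edges, clear the pointers and discard $P$. Each of these operations takes $O(x)$ time.

Shortcuts are built only when the tracing of a route must continue from a loose junction $u$.

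**CONNECT($u$):** Follow current arcs from $u$ to the first vertex $w\ne u$ that is a junction or lies on a shortcut. If $w$ is not a junction, make it one, dissolve the shortcut through $w$, and build its two parts, before and after $w$, as separate shortcuts. Finally build the path from $u$ to $w$ as a shortcut.

This walk is part of the route being traced, which ends at a junction. So $w$ exists, and the call takes $O(x)$ time. The choice of $w$ ensures that (∗) is preserved. We now implement the routines of Fig. 1 as follows.

**PUSH($v$):** Starting at $v$, jump from junction to junction along shortcuts until the next special vertex is reached. Before leaving a loose junction $u$, call CONNECT($u$). Let $\delta$ be the minimum of $excess(v)$ (again $\infty$ for $s$) and the numbers $r(P)$ of the shortcuts traversed. Update the excesses at the two ends of the route. For each shortcut $P$ traversed, subtract $\delta$ from $r(P)$ and add it to $g(P)$. If $r(P)$ becomes zero, dissolve $P$ and delete its exhausted arcs.

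**CLOSE:** Proceed as before, but before deleting a forward arc, dissolve the shortcut that contains it, if any.

We add one more routine. It is called before rounds $1,\ x+1,\ 2x+1,\dots$, and once more at STOP.

**RESET:** Dissolve all shortcuts, and let the special vertices be the only junctions.

The shortcuts and the nonspecial junctions are kept in doubly linked lists for this purpose. The rounds between two consecutive calls to RESET form an *epoch*. By Lemma 3.1 there are at most $\lceil N/x\rceil$ epochs.

**Fact 4.** This implementation performs the algorithm of Fig. 1, and at the end all flows are recorded on their edges.

*Proof.* A shortcut is dissolved before any of its arcs is deleted, so by Fact 1 it always consists of current arcs. It has no special inner vertex, so PUSH($v$) traces exactly the route of $v$. The route is simple, so CONNECT never splits a shortcut that the same push has already traversed. An edge has at most one arc at a time, and its recorded flow is out of date only while that arc lies in a shortcut. Hence the values read when we build a shortcut or create a backward arc are correct. So are $r(P)$ and $\delta$. The final RESET records all remaining flow. □

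We turn to the running time.

**Lemma 4.1.** *The total number $B$ of shortcuts built is at most $3\,(2E+N\lceil N/x\rceil)$.*

*Proof.* Each epoch starts with $N$ loose junctions. A call to CONNECT($u$) lowers their number by one: $u$ ceases to be loose, and splitting a shortcut creates no loose junction. Within an epoch, the number rises only when a shortcut is dissolved because one of its arcs disappears, and then it rises by one. By Fact 1 this happens at most $2E$ times in all epochs together. So CONNECT is called at most $2E+N\lceil N/x\rceil$ times, and each call builds at most three shortcuts. □

**Lemma 4.2.** *The algorithm runs in time $O(Ex+V^2/x^2)$ and space $O(E)$.*

*Proof.* Choosing the special vertices and maintaining the lists of arcs take $O(E+x)$ time. Scanning the special vertices takes $O(N^2)$ time over all rounds. All building and dissolving, including all work in CONNECT and RESET, takes $O(Bx+N)$ time. The remaining cost of a push is proportional to the number of shortcuts it traverses.

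An exceptional push traverses at most $2x$ shortcuts. By Lemma 3.2 these pushes cost $O(Ex)$ in total.

By Lemma 3.3, a shortcut is traversed by at most one ordinary push in each round. It exists during at most $x$ rounds, because it does not survive its epoch. So the ordinary pushes cost $O(Bx)$ in total.

By Lemma 4.1 the sum of these costs is $O(Ex+N^2+Nx)$. Since $N\le V/x+2$ and $V\le2E$, this is $O(Ex+V^2/x^2)$.

We store a constant number of values for each vertex and edge. The shortcuts present at any moment share no arcs, so they also occupy $O(E)$ space. □

*Proof of the Theorem.* Take $x=\lceil (V^2/E)^{1/3}\rceil$. Since $E\le V^2$, we have $x\le2(V^2/E)^{1/3}$. Hence
$$Ex\le 2(VE)^{2/3}\qquad\text{and}\qquad V^2/x^2\le (VE)^{2/3}.$$
By Lemma 3.1, Fact 4 and Lemma 4.2, a blocking flow is found in time $O((VE)^{2/3})$ and space $O(E)$. By Lemma 2.1, a maximal flow is found in time $O(V^{5/3}E^{2/3})$. The phases reuse the same space. □

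## 5. Conclusion

We have obtained Galil's bounds for time and space, both for a single phase and for the whole problem. The parameter $x$ plays two roles: it is the distance between special layers, and it is the number of rounds in an epoch. Because of the first, a shortcut costs $O(x)$ to build. Because of the second, it costs $O(x)$ in all the ordinary pushes that use it. The analysis thus reduces to counting shortcuts and exceptional pushes.

The bound is not the best known, since $O(VE)$ time is attainable [11, 12]. The gain is in the proof, which needs no flow histories, balanced or dynamic trees, scaling, or contraction.

## Appendix

### Glossary

| Term | Meaning |
|---|---|
| active vertex | a positive vertex, or $s$ while it is open |
| arc | the usable direction of an edge: forward while its head is open, backward afterwards |
| current arc | the first arc in the list of a vertex |
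| epoch | the rounds, at most $x$, between two calls to RESET |
| junction | a special vertex, or one at which a shortcut was split in the present epoch |
| loose junction | a junction at which no shortcut starts |
| $N$ | the number of special vertices |
| ordinary push | a push that exhausts no arc, uses no arc for the first time, and creates a new positive vertex |
| round | one scan of the special vertices, cut short if one of them closes |
| route | the path of current arcs from an active vertex to the next special vertex |
| shortcut | a stored path of current arcs from one junction to the next |
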